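\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EP}{\mathbb{E}^{\Pi}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\Bn}{\mathbb{B}_n}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\tdr}{\widehat{\tau}_{\mathrm{DR}}}

\title{A Short Proof of the Double Robust Bernstein--von Mises Theorem for Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the double robust Bernstein--von Mises theorem of Breunig, Liu and Yu for the average treatment effect. It starts from an exact identity: a corrected posterior draw equals the usual double robust estimator, plus a Bayesian bootstrap term, minus the average score of the scalar coefficient that adjusts the prior. Integration by parts gives the normal approximation, and a leave-one-out inequality, valid for every prior, controls the errors. The proof uses no likelihood expansion, no change of measure in the prior and no empirical process theory. It also gives more than the original theorem: the complexity assumption and the condition on shifted parameter sets can both be deleted.
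\end{abstract}

\noindent{\footnotesize\textsc{Keywords:} Average treatment effects, Bernstein--von Mises theorem, double robustness, Stein's method, leave-one-out.}

\section{Introduction}

This paper gives a short proof of the main result of \citet{BLY}, henceforth BLY, on Bayesian inference for the average treatment effect (ATE). Their procedure has two ingredients. As in \citet{RV}, the prior on the logit of the conditional mean contains a term $\lambda\hg$, where $\lambda$ is a normal coefficient and $\hg$ estimates the Riesz representer. Each posterior draw of the ATE is then corrected with the help of pilot estimators. BLY prove a Bernstein--von Mises (BvM) theorem for this procedure in two forms, one with an infeasible bias term (their Theorem~3.1) and one with the feasible correction (their Theorem~3.2). We prove both, under a subset of their assumptions.

The proof in BLY, which is the only one known to us, follows the Laplace transform method of \citet{CR} and \citet{RV}. It expands the log-likelihood uniformly over sets of high posterior mass, and then shows that the integrated likelihood is stable under a shift in the least favorable direction. It also needs a uniform limit theorem for the Laplace transform of the Dirichlet process. The uniformity is obtained from a Glivenko--Cantelli condition and a stochastic equicontinuity condition. Both conditions reappear in the general theory of \citet{BART} for a related procedure.

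We replace these steps by one identity and two elementary lemmas. The identity (Lemma~\ref{lem:identity}) shows that a corrected draw varies only through a bootstrap average and the score for $\lambda$. The first lemma (Lemma~\ref{lem:loo}) says that if a prior is supported within $L^2$ distance $\delta$ of the truth, then the expected absolute error of a posterior draw \emph{at the sample points} is at most $2\delta$. Its proof is Bayes' rule for one binary observation, and it does the work of both complexity conditions. The second lemma (Lemma~\ref{lem:stein}) obtains the normal approximation by one-dimensional integration by parts. Apart from basic probability, the only result we quote is the textbook bound on the solution of Stein's equation.

The closest work in method is \citet{Rosa}, who proves semiparametric BvM theorems by combining the method of \citet{Stein} with integration by parts under the posterior. His general theorem is stated for smooth prior densities on finite-dimensional manifolds and uses smooth cutoff functions; his applications are to white noise and histogram models. Lemma~\ref{lem:stein} uses the same principle, in the form given by \citet{CPU}. Here no cutoff is needed, and the nonparametric part of the prior is arbitrary. That the score for the coefficient of $\hg$ is the double robust correction term is the basis of targeted learning \citep{vdLR}. Deleting one observation from a posterior is a standard device \citep{GDC,SS}. The idea that leave-one-out stability can replace complexity bounds comes from learning theory \citep{BE}, and was applied to frequentist debiased estimators by \citet{CSA}. We have not seen Lemma~\ref{lem:loo} itself elsewhere.

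\section{Setup and Procedure}

This section recalls the model and the procedure of BLY.

\subsection{Setup}

The data $Z^{(n)}=(Z_1,\dots,Z_n)$ are i.i.d.\ draws of $Z=(Y,D,X)$ from $P_0$. Here $D$ is a binary treatment, $X$ is a vector of covariates, and $Y=Y(D)$ for binary potential outcomes $Y(0),Y(1)$. Put $\pi_0(x)=P_0(D=1\mid X=x)$ and $m_0(d,x)=P_0(Y=1\mid D=d,X=x)$. Conditional means, including the true one, are parametrized as $m_\eta=\Psi(\eta)$ with $\Psi(t)=1/(1+e^{-t})$, so they take values in $(0,1)$. Our $\eta$ is the component $\eta^m$ of BLY. We write $\Pn$ for the empirical measure, $\Gn=\sqrt n(\Pn-P_0)$, and $\|\cdot\|$ for the $L^2(P_0)$ norm.

\begin{assumption}[Identification]\label{as:id}
The pair $(Y(0),Y(1))$ is independent of $D$ given $X$, and $\bar\pi<\pi_0<1-\bar\pi$ for a constant $\bar\pi>0$.
\end{assumption}

For functions $m$ and $\gamma$ of $(d,x)$, let
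\[
\bar m(x)=m(1,x)-m(0,x),\qquad \psi[m,\gamma](z)=\bar m(x)+\gamma(d,x)\big(y-m(d,x)\big).
\]
The ATE is $\tau_0=P_0[\bar m_0]$. The Riesz representer $\gamma_0(d,x)=d/\pi_0(x)-(1-d)/(1-\pi_0(x))$ satisfies $P_0[\gamma_0m]=P_0[\bar m]$ for every integrable $m$. The efficient influence function is $\psi[m_0,\gamma_0]-\tau_0$ \citep{Hahn}, and its variance is
\begin{equation}\label{eq:v0}
v_0=\operatorname{Var}\big(\bar m_0(X)\big)+P_0\big[\gamma_0^2m_0(1-m_0)\big]>0 .
\end{equation}

\subsection{The Corrected Posterior and Credible Sets}

Pilot estimators $\widehat\pi$ and $\widehat m$ are computed from an auxiliary sample $\mathcal A$ that is independent of $Z^{(n)}$. Define $\hg$ like $\gamma_0$, with $\widehat\pi$ in place of $\pi_0$. Given $\mathcal A$, the prior is
\[
\eta=W+\lambda\hg,\qquad \lambda\sim N(0,\sigma_n^2),
\]
where $(\sigma_n)$ is a sequence of positive numbers and $W$ is a jointly measurable real-valued process independent of $\lambda$. The law of $W$ may depend on $n$. The posterior of $(W,\lambda)$ is formed with the likelihood $\prod_i m_\eta(D_i,X_i)^{Y_i}(1-m_\eta(D_i,X_i))^{1-Y_i}$.

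The covariate distribution is drawn by the Bayesian bootstrap \citep{Rubin}. With standard exponential variables $e_1,\dots,e_n$, independent of each other and of everything else, a posterior draw of the ATE is
\[
\tau_\eta=\frac{1}{n\bar e}\sum_{i=1}^ne_i\,\bar m_\eta(X_i),\qquad \bar e=\frac1n\sum_{i=1}^ne_i .
\]
The bias term of BLY and its feasible version are
\begin{equation}\label{eq:b}
b_{0,\eta}=\Pn\big[\psi[m_\eta,\gamma_0]-\psi[m_0,\gamma_0]\big],\qquad
\widehat b_\eta=\Pn\big[\psi[m_\eta,\hg]-\psi[\widehat m,\hg]\big].
\end{equation}
The corrected draw is $\check\tau_\eta=\tau_\eta-\widehat b_\eta$. If $q_n(a)$ is its posterior $a$-quantile, the credible interval is $\mathcal C_n(\alpha)=[q_n(\alpha/2),q_n(1-\alpha/2)]$.

The symbols $\Pi(\cdot\mid Z^{(n)})$, $\EP$ and $\mathcal L_\Pi(\cdot\mid Z^{(n)})$ denote posterior probability, expectation and law. They refer to $(W,\lambda,e_1,\dots,e_n)$, with both samples held fixed.

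\section{Main Theoretical Results}

In this section we state the BvM theorem. The posterior is centered at any asymptotically efficient estimator, that is, at any $\widehat\tau$ with
\begin{equation}\label{eq:eff}
\widehat\tau=\Pn\big[\psi[m_0,\gamma_0]\big]+o_{P_0}(n^{-1/2}).
\end{equation}

\subsection{The Score in the Least Favorable Direction}

The coefficient $\lambda$ moves $\eta$ along the estimated least favorable direction $\hg$. Given $W$, its posterior density is proportional to $e^{L(\lambda)}$, where
\[
L(\lambda)=n\Pn\big[y\eta-\log(1+e^{\eta})\big]-\frac{\lambda^2}{2\sigma_n^2},\qquad \eta=W+\lambda\hg .
\]
The normalized score and information are
\begin{align}
T&=\frac{L'(\lambda)}{\sqrt n}=\sqrt n\,\Pn\big[\hg(y-m_\eta)\big]-\frac{\lambda}{\sqrt n\,\sigma_n^2},\label{eq:T}\\
V&=-\frac{L''(\lambda)}{n}=\Pn\big[\hg^2m_\eta(1-m_\eta)\big]+\frac1{n\sigma_n^2}.\label{eq:V}
\end{align}
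Let $\tdr=\Pn[\psi[\widehat m,\hg]]$ be the usual double robust estimator, and for a function $h$ of $x$ put
\[
\Bn[h]=\frac1{\sqrt n}\sum_{i=1}^n(e_i-1)\big(h(X_i)-\Pn[h]\big).
\]
By \eqref{eq:b}, we have $\check\tau_\eta-\tdr=(\tau_\eta-\Pn[\bar m_\eta])-\Pn[\hg(y-m_\eta)]$. The first term is $\Bn[\bar m_\eta]/(\sqrt n\,\bar e)$, because the numbers $\bar m_\eta(X_i)-\Pn[\bar m_\eta]$ sum to zero. The second is given by \eqref{eq:T}. This proves the following identity.

\begin{lemma}\label{lem:identity}
For every sample and every posterior draw,
\[
\sqrt n\,(\check\tau_\eta-\tdr)=\frac{\Bn[\bar m_\eta]}{\bar e}-T-\frac{\lambda}{\sqrt n\,\sigma_n^2}.
\]
\end{lemma}

\subsection{Assumptions for Inference}

We measure the error of a draw by
\[
\Delta_\eta(x)=\max_{d\in\{0,1\}}|m_\eta(d,x)-m_0(d,x)|\in[0,1].
\]
Below, $\varepsilon_n$, $r_n$, $\delta_n$ and $u_n$ are positive numbers that tend to zero.

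\begin{assumption}[Rates]\label{as:rate}
(i) $\|\widehat\pi-\pi_0\|=O_{P_0}(r_n)$, $\|\hg\|_\infty=O_{P_0}(1)$, and $\|\widehat m(d,\cdot)-m_0(d,\cdot)\|=O_{P_0}(\varepsilon_n)$ for $d\in\{0,1\}$, where $\sqrt n\,\varepsilon_nr_n\to0$.
(ii) $\Pi(\|\Delta_\eta\|\le\delta_n\mid Z^{(n)})\to_{P_0}1$.
\end{assumption}

\begin{assumption}[Prior Scale]\label{as:prior}
(i) $n\sigma_n^2\to\infty$. (ii) $\Pi(|\lambda|\le u_n\sigma_n^2\sqrt n\mid Z^{(n)})\to_{P_0}1$.
\end{assumption}

\noindent\textit{Discussion of Assumptions:}
Each of these conditions is among the hypotheses of BLY. Assumption~\ref{as:id} is their Assumption~1. Their Assumption~2 consists of \ref{as:rate}(i) and the bound $\sup_{\eta\in\mathcal H_n}\|m_\eta(d,\cdot)-m_0(d,\cdot)\|\lesssim\varepsilon_n$, for sets $\mathcal H_n$ whose posterior mass tends to one. It therefore gives \ref{as:rate}(ii) with $\delta_n$ a constant multiple of $\varepsilon_n$, and then $\sqrt n\,\delta_nr_n\to0$. Assumption~\ref{as:prior} is contained in their Assumption~4.

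We do not use their Assumption~3, which requires
\[
\sup_{\eta\in\mathcal H_n}\big|(\Pn-P_0)[\bar m_\eta]\big|=o_{P_0}(1),\qquad
\sup_{\eta\in\mathcal H_n}\big|\Gn[(\hg-\gamma_0)(m_\eta-m_0)]\big|=o_{P_0}(1).
\]
Nor do we use the bound $\sigma_n\lesssim1$, or their Assumption~4(ii), which requires the shifted sets $\mathcal H_n-t\hg/\sqrt n$ to have posterior mass tending to one.

\subsection{The Double Robust Bernstein--von Mises Theorem}

For laws $P$ and $Q$ on $\mathbb R$, the bounded Lipschitz distance $d_{BL}(P,Q)$ is the supremum of $|P[h]-Q[h]|$ over all $h$ whose supremum norm and Lipschitz constant sum to at most one. By the discussion above, the next two theorems contain the theorems of BLY with the same numbers.

\begin{theorem}\label{thm:oracle}
Under Assumptions \ref{as:id}--\ref{as:prior}, if $\sqrt n\,\delta_nr_n\to0$, then
\[
d_{BL}\Big(\mathcal L_\Pi\big(\sqrt n(\tau_\eta-\widehat\tau-b_{0,\eta})\mid Z^{(n)}\big),\,N(0,v_0)\Big)\to_{P_0}0 .
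\]
\end{theorem}

For the feasible correction, $\delta_n$ may tend to zero arbitrarily slowly.

\begin{theorem}\label{thm:feasible}
Under Assumptions \ref{as:id}--\ref{as:prior},
\[
d_{BL}\Big(\mathcal L_\Pi\big(\sqrt n(\tau_\eta-\widehat\tau-\widehat b_\eta)\mid Z^{(n)}\big),\,N(0,v_0)\Big)\to_{P_0}0 .
\]
\end{theorem}

Frequentist validity of the credible interval follows in the usual way.

\begin{corollary}\label{cor:ci}
Under Assumptions \ref{as:id}--\ref{as:prior}, $P_0(\tau_0\in\mathcal C_n(\alpha))\to1-\alpha$ for every $\alpha\in(0,1)$.
\end{corollary}

\begin{remark}[The condition on $\lambda$]
The proof uses Assumption~\ref{as:prior}(ii) only to discard the last term in Lemma~\ref{lem:identity}. Both theorems therefore hold without it if $\lambda/(n\sigma_n^2)$ is added to each draw. This is the counterpart, in the present model, of the divergence correction of \citet{Rosa}.
\end{remark}

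\begin{remark}[Scope]
Our subject is the general BvM theorem. We do not revisit the results of BLY on the posterior mean, on contraction rates for Gaussian process priors, or on nonbinary outcomes. When the theorem is applied to Gaussian process priors, as in their Proposition~4.1, the step that verifies their Assumption~3 can now be omitted.
\end{remark}

\appendix

\section{Proofs of Main Results}

The symbols $\Pr$, $\E$, $o_P$ and $O_P$ refer to the joint law of the two samples and the posterior draw. We use three elementary facts.
\begin{enumerate}
\item[(F1)] If $0\le\xi_n\le2$, then $\xi_n=o_P(1)$ if and only if $\EP[\xi_n]=o_P(1)$. Both statements are equivalent to $\E[\xi_n]\to0$.
\item[(F2)] Adding $\rho_n=o_P(1)$ to a variable moves its posterior law by at most $\EP[\min(2,|\rho_n|)]=o_P(1)$ in $d_{BL}$.
\item[(F3)] If a function $h_n$ is determined by $\mathcal A$ and $\|h_n\|=o_P(1)$, then $\Gn[h_n]=o_P(1)$, by Chebyshev's inequality given $\mathcal A$. Hence also $\Pn[h_n]=o_P(1)$.
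\end{enumerate}
Let $c_i=\bar m_0(X_i)-\Pn[\bar m_0]$, so that $|c_i|\le2$, and put
\[
R=\Bn[\bar m_0]-T,\qquad U=\frac1n\sum_{i=1}^ne_ic_i^2 .
\]

\begin{proof}[Proof of Theorems \ref{thm:oracle} and \ref{thm:feasible}]
Since $|\hg-\gamma_0|=|\hg\gamma_0|\,|\widehat\pi-\pi_0|$, we have $\|\hg-\gamma_0\|=O_P(r_n)$. By Assumption~\ref{as:rate}(ii) and (F1), $\Pr(\|\Delta_\eta\|>\delta_n)\to0$. Lemma~\ref{lem:loo} with $g=1$ and with $g=|\hg-\gamma_0|$, followed by Markov's inequality given $\mathcal A$, therefore yields
\begin{equation}\label{eq:insample}
\Pn[\Delta_\eta]=O_P(\delta_n),\qquad \Pn\big[|\hg-\gamma_0|\Delta_\eta\big]=O_P(\delta_nr_n).
\end{equation}

\emph{Step 1: the posterior law of $R$ is asymptotically normal.}
The posterior variance of $U$ is at most $16/n$, and $m\mapsto m(1-m)$ is $1$-Lipschitz on $[0,1]$. Hence, by \eqref{eq:V},
\begin{align*}
\EP\Big|U-\frac1n\sum_{i=1}^nc_i^2\Big|&\le\frac4{\sqrt n},\\
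\EP\Big|V-\Pn\big[\gamma_0^2m_0(1-m_0)\big]\Big|&\le\Pn\big[|\hg^2-\gamma_0^2|\big]+\frac{\EP\big[\Pn[\Delta_\eta]\big]}{\bar\pi^2}+\frac1{n\sigma_n^2}.
\end{align*}
In the second line, the first term is $o_P(1)$ by (F3), the second by \eqref{eq:insample} and (F1), and the third by Assumption~\ref{as:prior}(i). The law of large numbers and \eqref{eq:v0} give $\EP|U+V-v_0|=o_P(1)$. By Lemma~\ref{lem:stein},
\[
d_{BL}\big(\mathcal L_\Pi(R\mid Z^{(n)}),N(0,v_0)\big)=o_P(1).
\]
In view of (F2), it remains to show that the variable in each theorem is $R+o_P(1)$.

\emph{Step 2: the center.}
This is the standard sample splitting argument; compare \citet{DML}. With $a=\widehat m-m_0$, let
\[
h_n=\psi[\widehat m,\hg]-\psi[m_0,\gamma_0]=\bar a-\hg a+(\hg-\gamma_0)(y-m_0).
\]
Then $\|h_n\|=o_P(1)$, and $P_0[h_n]=P_0[(\gamma_0-\hg)a]=O_P(r_n\varepsilon_n)$ by the Cauchy--Schwarz inequality. By (F3) and \eqref{eq:eff},
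\begin{equation}\label{eq:center}
\sqrt n\,\Pn[h_n]=o_P(1),\qquad \sqrt n\,(\tdr-\widehat\tau)=o_P(1).
\end{equation}

\emph{Step 3: the feasible correction.}
Given both samples and $\eta$, the second moment of $\Bn[h]$ is at most $\Pn[h^2]$. Thus $\Bn[\bar m_0]=O_P(1)$. Also $\Bn[\bar m_\eta-\bar m_0]=o_P(1)$, by \eqref{eq:insample} and the bound $(\bar m_\eta-\bar m_0)^2\le4\Delta_\eta$. Since $\bar e=1+o_P(1)$, it follows that $\Bn[\bar m_\eta]/\bar e=\Bn[\bar m_0]+o_P(1)$. Assumption~\ref{as:prior}(ii) and (F1) give $\lambda/(\sqrt n\,\sigma_n^2)=o_P(1)$. Lemma~\ref{lem:identity} and \eqref{eq:center} now show that
\[
\sqrt n\,(\tau_\eta-\widehat\tau-\widehat b_\eta)=R+o_P(1),
\]
which proves Theorem~\ref{thm:feasible}.

\emph{Step 4: the infeasible bias term.}
By \eqref{eq:b} and $P_0[(\hg-\gamma_0)(y-m_0)]=0$,
\[
\sqrt n\,(\widehat b_\eta-b_{0,\eta})=\Gn\big[(\hg-\gamma_0)(y-m_0)\big]-\sqrt n\,\Pn\big[(\hg-\gamma_0)(m_\eta-m_0)\big]-\sqrt n\,\Pn[h_n].
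\]
The first term is $o_P(1)$ by (F3), the second is $O_P(\sqrt n\,\delta_nr_n)$ by \eqref{eq:insample}, and the third is $o_P(1)$ by \eqref{eq:center}. Together with Step~3, this proves Theorem~\ref{thm:oracle}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
The standard normal distribution function $\Phi$ is continuous and strictly increasing, so Theorem~\ref{thm:feasible} implies $\sqrt n(q_n(a)-\widehat\tau)\to_{P_0}\sqrt{v_0}\,\Phi^{-1}(a)$ for $a\in(0,1)$. By \eqref{eq:eff}, $\sqrt n(\tau_0-\widehat\tau)$ converges in law to $N(0,v_0)$. The claim follows from Slutsky's lemma.
\end{proof}

\section{Key Lemmas}

Both lemmas hold for every $n$, and neither uses Assumption~\ref{as:rate} or~\ref{as:prior}. The first holds for any prior on $\eta$ that does not depend on $Z^{(n)}$.

\begin{lemma}\label{lem:loo}
Let $\delta>0$, and let $g\ge0$ be a function of $(d,x)$ determined by $\mathcal A$. Then
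\[
\E\Big[\mathbf 1\{\|\Delta_\eta\|\le\delta\}\,\Pn[g\Delta_\eta]\;\Big|\;\mathcal A\Big]\le2\delta\|g\| .
\]
\end{lemma}

\begin{proof}
Fix $\mathcal A$ and let $H=\{\eta:\|\Delta_\eta\|\le\delta\}$. If $H$ has prior mass zero, the left side vanishes. Otherwise, conditioning the prior on $H$ divides the posterior on $H$ by $\Pi(H\mid Z^{(n)})\le1$, which can only increase the left side. We may therefore assume that the prior is carried by $H$. By symmetry in the observations, it then suffices to bound the expectation of $g(D_n,X_n)\Delta_\eta(X_n)$.

Fix all data except $Y_n$. Let $\nu$ be the posterior given $Z_1,\dots,Z_{n-1}$, and let $\nu_y$ be the full posterior when $Y_n=y$. Put
\[
q=\int m_\eta(D_n,X_n)\,d\nu(\eta),\qquad q_0=m_0(D_n,X_n),\qquad \phi(\eta)=\Delta_\eta(X_n).
\]
Bayes' rule gives $q\,d\nu_1=m_\eta(D_n,X_n)\,d\nu$ and $(1-q)\,d\nu_0=(1-m_\eta(D_n,X_n))\,d\nu$. Hence $\nu=q\nu_1+(1-q)\nu_0$. Averaging the posterior mean of $\phi$ over $Y_n\sim\mathrm{Bernoulli}(q_0)$, we obtain
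\[
q_0\nu_1[\phi]+(1-q_0)\nu_0[\phi]=\nu[\phi]+(q_0-q)\big(\nu_1[\phi]-\nu_0[\phi]\big)\le2\nu[\phi],
\]
because $0\le\phi\le1$ and $|q_0-q|\le\nu[\phi]$. Multiply by $g(D_n,X_n)$ and integrate over $(D_n,X_n)$, which is independent of $\nu$. The right side becomes $2\int P_0[g\Delta_\eta]\,d\nu(\eta)$. As $\nu$ is carried by $H$, the Cauchy--Schwarz inequality bounds this by $2\delta\|g\|$.
\end{proof}

The second lemma uses the following bound for Stein's equation; see \citet[Lemma~2.4]{CGS}, rescaled from variance one. If $v>0$ and $h:\mathbb R\to[-1,1]$ is continuous, then there is a bounded, continuously differentiable function $f$ with
\begin{equation}\label{eq:stein}
vf'(t)-tf(t)=h(t)-\int h\,dN(0,v)\quad\text{for all }t,\qquad \|f'\|_\infty\le\frac4v .
\end{equation}

\begin{lemma}\label{lem:stein}
For every realization of the two samples,
\[
d_{BL}\big(\mathcal L_\Pi(R\mid Z^{(n)}),N(0,v_0)\big)\le\frac4{v_0}\,\EP|U+V-v_0| .
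\]
\end{lemma}

\begin{proof}
Take $h$ as in the definition of $d_{BL}$, and let $f$ solve \eqref{eq:stein} with $v=v_0$. Since $\partial R/\partial\lambda=\sqrt n\,V$ and $\partial R/\partial e_i=c_i/\sqrt n$,
\begin{align*}
\frac{\partial}{\partial\lambda}\Big(f(R)\exp(L)\Big)&=\sqrt n\,\Big(Vf'(R)+Tf(R)\Big)\exp(L),\\
\frac{\partial}{\partial e_i}\Big(f(R)\,e_i\exp(-e_i)\Big)&=\Big(\frac{c_ie_i}{\sqrt n}f'(R)-(e_i-1)f(R)\Big)\exp(-e_i).
\end{align*}
Integrate the first line over $\lambda\in\mathbb R$ and the second over $e_i>0$, and then integrate over the remaining variables. We have $L\le-\lambda^2/(2\sigma_n^2)$ and $|T|+V\le C(1+|\lambda|)$, with $C$ free of $W$ and $\lambda$. So the boundary terms vanish and Fubini's theorem applies, giving
\[
\EP[-Tf(R)]=\EP[Vf'(R)],\qquad \EP[(e_i-1)f(R)]=\frac{c_i}{\sqrt n}\,\EP[e_if'(R)].
\]
Multiply the second identity by $c_i/\sqrt n$, sum over $i$ and add the first. The result is $\EP[Rf(R)]=\EP[(U+V)f'(R)]$. By \eqref{eq:stein},
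\[
\Big|\EP[h(R)]-\int h\,dN(0,v_0)\Big|=\Big|\EP\big[(v_0-U-V)f'(R)\big]\Big|\le\frac4{v_0}\,\EP|U+V-v_0| .
\]
Taking the supremum over $h$ completes the proof.
\end{proof}

\end{document}
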